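# Universal Computation in Dirac-Fourier and Gabor Matching Pursuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching pursuits replace an NP-hard approximation problem by a greedy iteration whose long-term behavior is usually described statistically. We ask how hard it is to predict the iteration itself for two standard dictionaries: the union of the Dirac and Fourier bases, and the discrete Gabor dictionary that contains them.

When the dimension $N$ is a sufficiently large power of two, the non-orthogonal pursuit simulates a universal counter machine on suitable sums of modulated Dirac combs. In such a fixed dimension, no algorithm computes the asymptotic decay rate of the error from the exact algebraic samples of the signal. For signals with $N$-bit integer samples, listing the first $N$ selected vectors is P-hard. These results hold for every choice function, with any optimality factor for the Dirac-Fourier dictionary and any factor above $2^{-1/4}$ for the Gabor dictionary.

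For the Dirac-Fourier dictionary with optimality factor 1, the simulation can also be run with decay rates of order $1/N$, the order predicted for dictionary noise. The signals in our results on decay rates form a null set, and we do not determine the rate for typical signals.

## 1 Introduction

A matching pursuit approximates a signal $f$ by repeatedly subtracting from the residual its projection onto a best-matching dictionary vector [10]. The number of iterations needed for a high accuracy is governed by the decay rate

$$d_\infty(f)=\lim_{n\to\infty}\frac1n\log\frac{\|f\|}{\|R^nf\|}, \tag{1}$$

where $R^nf$ is the residual after $n$ iterations.

Davis, Mallat and Avellaneda [5] motivated this algorithm by proving that optimal approximation is NP-hard for general dictionaries. They showed that the renormalized pursuit is chaotic for one dictionary in $\mathbf R^3$, and proposed to obtain (1) from an invariant measure, whose realizations they called dictionary noise. For the Dirac-Fourier dictionary their stochastic model predicts that the largest normalized inner product settles at $2/\sqrt N$, which gives $d_\infty\approx 2/N$. This suggests a question about individual signals. Given $f$ exactly, can we compute its decay rate in the Dirac-Fourier or the Gabor dictionary? We prove that we cannot, once $N$ is a sufficiently large power of two.

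Undecidability is a familiar phenomenon for piecewise linear maps [12] [3], and counter machines have been used to show that stationary quantities of constrained random walks are uncomputable [7]. Hardness results are also known for greedy algorithms on graphs [1], for Gaussian elimination with pivoting [15], and for online gradient descent [4]. These reductions are free to build the map, the matrix or the objective. Here the map is prescribed, with no parameter but its dimension, so the whole machine has to be placed in the signal.

In section 3 we show how to do this. The pursuit has invariant families of signals on which it plays a combinatorial game with tokens on a bipartite graph, and every finite bipartite graph occurs in large enough dimension. In section 4 we evaluate circuits with this game. It follows that greedy expansions of signals with $N$-bit samples cannot be computed efficiently in parallel unless P = NC. In section 5 we simulate counter machines and obtain the results on decay rates.

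The exact signals used in those sections combine fewer than $\sqrt N/2$ Diracs and exponentials. For the Dirac-Fourier dictionary this is the range where pursuits are best understood: the orthogonal pursuit recovers the expansion exactly [14], and the non-orthogonal pursuit selects only correct vectors and converges exponentially [9]. Thus the exact sparse expansion is easy to find, while the rate of the non-orthogonal pursuit is uncomputable. In section 6 we remove the sparsity and run the same computations with residuals whose decay rate has the order $1/N$ predicted for dictionary noise.

## 2 Pursuits with Time-Frequency Dictionaries

We work in $\mathbf C^N$ with indices modulo $N$, and set $\omega=e^{2\pi i/N}$. Except in section 6, $N\ge 8$ is a power of two. The *Dirac-Fourier dictionary* consists of the Diracs $\delta_x$ and the exponentials $\chi_\xi(x)=N^{-1/2}\omega^{x\xi}$. Following [10], the *Gabor dictionary* consists of these two bases and the unit vectors

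$$g_{s,p,\xi}(x)=Z_s\,\omega^{x\xi}\sum_{j\in\mathbf Z}e^{-\pi(x-p+jN)^2/s^2},\qquad s=2,4,\dots,N/2, \tag{2}$$

where $p$ and $\xi$ are integers and $Z_s>0$ is a normalization constant. Our results are unaffected if only some of the vectors (2) are kept.

A pursuit with optimality factor $\alpha$ starts from $R^0f=f$. At each iteration it selects a vector $g$ in the dictionary $\mathcal D$ such that

$$|\langle R^nf,g\rangle|\ge\alpha\max_{g'\in\mathcal D}|\langle R^nf,g'\rangle| \tag{3}$$

and sets $R^{n+1}f=R^nf-\langle R^nf,g\rangle g$. We impose nothing on the choice among the vectors that satisfy (3).

**Definition 2.1** *Let $\kappa=0$ for the Dirac-Fourier dictionary and $\kappa=2^{-1/4}$ for the Gabor dictionary. An optimality factor is* **admissible** *if $\kappa<\alpha\le1$.*

In sections 3 to 5 we fix one of the two dictionaries and an admissible $\alpha$.

## 3 Token Games in Matching Pursuits

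### 3.1 Token Games

**Definition 3.1** *A* **token game** *is played on a finite bipartite graph without isolated vertices, in which each vertex $u$ has an integer* **delay** *$w(u)\ge1$. In a* **position** *$S$, each edge $e$ has one token, which sits at an endpoint $u(e)$ and carries an integer* **deadline** *$t_e$.*

*The next move takes place at time $t=\min_e t_e$. The tokens with deadline $t$* **fall due**, *and the vertices holding them* **fire**. *When $u$ fires, every token at $u$, due or not, crosses its edge and has its deadline increased by $w(u)$.*

*A position is* **regular** *if, in every subsequent move, the tokens that fall due sit at distinct vertices on one side of the graph.*

The motion of the tokens resembles scheduling by edge reversal [2]. The idea of computing with timers that postpone one another also underlies the Waterfall Model [16].

We will often attach to a vertex $u$ a neighbor $u'$ of degree one, and we call this edge a *clock* at $u$. The deadlines of its token at $u$ form an arithmetic progression with period $w(u)+w(u')$. Since $u'$ fires only when this token falls due, the token reaches $u$ exactly $w(u')$ before each of these deadlines. A clock therefore has a single effect: at each of its deadlines $d$, it makes $u$ fire unless $u$ has already fired in the interval $(d-w(u'),d)$.

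### 3.2 Realization with Dirac Combs

**Theorem 3.1** *Consider a token game with $E$ edges and largest delay $w_{max}$. Let $B$ and $N$ be powers of two with*

$$B\ge\left(\frac{20E}{\alpha-\kappa}\right)^4,\qquad N\ge B^{2w_{max}+4}.$$

*There are disjoint sets $C_u\subset\mathcal D$, indexed by the vertices, and explicit signals $f_S\in\mathbf Q(\omega)^N$, indexed by the positions, with the following properties for every regular $S$.*

1. *Every pursuit of $f_S$ plays the game. It carries out a move by selecting each vector in the sets $C_u$ of the firing vertices exactly once, in some order. The residual is then $f_{S'}$, where $S'$ is the new position.*
2. *If the next move is at time $t$, then $\frac12B^{-t}\le\|f_S\|\le2\sqrt N B^{-t}$.*
3. *If $\|f-f_S\|\le B^{-T-1}$, every pursuit of $f$ selects the same sets of vectors for all moves up to time $T$.*

Proof: Choose $\theta\in\{1,2^{-1/2}\}$ so that $\theta\sqrt N$ is a power of two. We denote vertices of the first side by $u$ and vertices of the second by $v$. Set

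$$\epsilon_u=\theta B^{-w(u)},\quad \epsilon_v=\theta^{-1}B^{-w(v)},\quad m_u=\epsilon_u\sqrt N,\quad m_v=\epsilon_v\sqrt N .$$

Every $\epsilon$ is at most $\sqrt2/B$, and every $m$ is a power of two which is at least $EB$. For all $u$ and $v$,

$$N=m_um_vB^{w(u)+w(v)}. \tag{4}$$

On each side, identify the vertices with distinct numbers among $0,B,\dots,(E-1)B$. Define the combs

$$C_u=\{\delta_x: x\equiv u \bmod N/m_u\},\qquad C_v=\{\chi_\xi:\xi\equiv v\bmod N/m_v\}.$$

They have $m_u$ and $m_v$ elements. By (4), the indices in $C_u$ are multiples of $B$ and are congruent to $u$ modulo every $m_v$. The same holds with the sides exchanged, so the combs are disjoint. We write $\Pi_u$ and $\Pi_v$ for the orthogonal projections onto their spans.

To an edge $e=uv$ we associate

$$a_e=\sum_{\delta_x\in C_u}\omega^{vx}\delta_x,\qquad b_e=\sum_{\chi_\xi\in C_v}\omega^{u(v-\xi)}\chi_\xi,$$

and one vector for each location of its token,

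$$\phi_{e,u}=a_e-\epsilon_ub_e,\qquad \phi_{e,v}=\theta(\epsilon_va_e-b_e).$$

The signal of a position is

$$f_S=\sum_e B^{-t_e}\phi_{e,u(e)}. \tag{5}$$

Our first lemma shows that removing a comb acts on (5) exactly as a firing acts on the tokens. It rests on the classical fact that the Fourier transform of a comb is a comb, which also supplies the extremal signals of the discrete uncertainty principle [6].

**Lemma 3.1** *Let $p$ and $p'$ be the two endpoints of $e$, in either order. Then*

$$(I-\Pi_p)\phi_{e,p}=B^{-w(p)}\phi_{e,p'},\qquad \Pi_q\phi_{e,p}=0\quad\text{for every vertex } q\ne p.$$

Proof: For $e=uv$, summing a geometric series gives

$$\langle a_e,\chi_\xi\rangle=\epsilon_u\,\omega^{u(v-\xi)}\,\mathbf 1[\xi\equiv v \bmod m_u],\qquad \langle b_e,\delta_x\rangle=\epsilon_v\,\omega^{vx}\,\mathbf 1[x\equiv u\bmod m_v].$$

The first congruence holds throughout $C_v$ and nowhere on the other Fourier combs. The second holds throughout $C_u$ and nowhere on the other Dirac combs. Hence

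$$\Pi_ua_e=a_e,\quad \Pi_va_e=\epsilon_ub_e,\quad \Pi_vb_e=b_e,\quad\Pi_ub_e=\epsilon_va_e,$$

and the remaining projections annihilate $a_e$ and $b_e$. We obtain $\Pi_v\phi_{e,u}=\Pi_u\phi_{e,v}=0$, as well as

$$(I-\Pi_u)\phi_{e,u}=\epsilon_u(\epsilon_va_e-b_e),\qquad (I-\Pi_v)\phi_{e,v}=\theta\epsilon_v(a_e-\epsilon_ub_e).$$

These are the stated identities.

□

The second lemma limits the competition from the rest of the dictionary. Let $\eta=EB^{-1/4}$, so that $\eta\le(\alpha-\kappa)/20$.

**Lemma 3.2** *Let $\mathcal C$ be the union of the combs of one side. For every $g\in\mathcal D\setminus\mathcal C$,*

$$\sum_{g'\in\mathcal C}|\langle g',g\rangle|\le\kappa+3\eta. \tag{6}$$

Proof: The sum vanishes when $g$ is in the same basis as $\mathcal C$. It is at most $\sqrt2E/B$ when $g$ is in the other basis.

Now let $g$ be one of the vectors (2). By Poisson summation, its Fourier transform is another such vector, of scale $N/s$, up to a phase. We may thus assume that $\mathcal C$ consists of Diracs. Poisson summation also gives

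$$Z_s^{-2}\ge\sum_{y\in\mathbf Z}e^{-2\pi y^2/s^2}\ge s/\sqrt2,$$

so that $Z_s\le2^{1/4}s^{-1/2}\le 2^{-1/4}$. The sum of $e^{-\pi y^2/s^2}$ over a progression of step $D$ is at most $1+s/D$.

If $s\le\sqrt B$, we use the fact that all indices in $\mathcal C$ are multiples of $B$. The sum (6) is then at most $Z_s(1+s/B)\le2^{-1/4}+B^{-1/2}$. If $s>\sqrt B$, each of the at most $E$ combs contributes at most

$$Z_s(1+sm_u/N)\le2^{1/4}B^{-1/4}+\epsilon_u\le3B^{-1/4}.$$

□

We return to the theorem. Let $F$ be the union of the combs that fire in the next move, at time $t$. Set $\rho=B^{-t}$ if they are Dirac combs and $\rho=\theta B^{-t}$ otherwise. By regularity,

$$f_S=\sum_{g\in F}\beta_g\,g+r,\qquad|\beta_g|=\rho,$$

where $r$ is a combination of at most $2E$ of the vectors $a_e,b_e$ with coefficients of modulus at most $2\rho/B$. The sum in (6) is at most 1 for every $g\in\mathcal D$, including those in $\mathcal C$. Hence $|\langle r,g\rangle|\le4E\rho/B$ for all $g\in\mathcal D$. For the same reason, this bound also holds for $|\langle\Pi_Xr,g\rangle|$, where $\Pi_X$ projects onto the span of any $X\subset F$.

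Suppose that the pursuit has so far selected the vectors of a set $X\subset F$ during this move. They are orthonormal, so the residual is $f_S-\Pi_Xf_S$. In the setting of statement 3 we must add the image of the initial perturbation under a product of orthogonal projections, whose norm is at most $B^{-T-1}\le2\rho/B$. The contributions of $r$ and of the perturbation to an inner product total at most $10E\rho/B\le\eta\rho$. The current residual $R$ therefore satisfies

$$\begin{cases}(1-\eta)\rho\le|\langle R,g\rangle|\le(1+\eta)\rho & g\in F\setminus X,\\ \langle R,g\rangle=0& g\in X,\\ |\langle R,g\rangle|\le(\kappa+4\eta)\rho& g\notin F.\end{cases} \tag{7}$$

Since $\kappa+4\eta<\alpha(1-\eta)$, rule (3) forces a selection in $F\setminus X$ until $X=F$. Lemma 3.1 identifies $f_S-\Pi_Ff_S$ with $f_{S'}$, and statements 1 and 3 follow by induction on the moves. Statement 2 follows from (7) with $X=\emptyset$.

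□

## 4 Complexity of Greedy Expansions

### 4.1 P-completeness

The class NC consists of the problems that can be solved in polylogarithmic time with polynomially many processors. A problem is *P-hard* if every problem solvable in polynomial time reduces to it by an NC computation. Such a problem is not in NC unless P = NC.

We use the following result [8, Chapter 6]. It is P-complete to evaluate a Boolean circuit whose layers consist alternately of OR and AND gates, each taking two inputs from the preceding layer. By complementing the values in alternate layers, we can replace every gate by a NOR gate.

### 4.2 Hardness of Listing the Selected Vectors

**Theorem 4.1** *For either dictionary and any fixed admissible $\alpha$, the following problem is P-hard. Given a power of two $N$ and a signal $f\in\mathbf C^N$ whose real and imaginary parts are integers of at most $N$ bits, list the first $N$ vectors selected by some pursuit of $f$ with optimality factor $\alpha$.*

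The dictionary is not part of the input, and the solver may resolve every choice allowed by (3) as it likes. The proof does use signals with a large dynamic range.

Proof: Take a NOR circuit with layers $0,\dots,D$, where layer 0 holds the input values. We build a game with a vertex for each input and gate, an edge for each wire, and some clocks. Duplicate wires are merged. Every delay equals 9, so all clocks have period 18.

Let $T_\ell=71\ell$. For a vertex of layer $\ell$, we call the time $T_\ell+18j+o$ *offset $o$ of cycle $j$*. The initial position is as follows.

- An input vertex holds the token of a clock, with deadline 0 if its value is true and $-2$ if it is false.
- A gate $v$ of layer $\ell\ge1$ has two clocks. The token of the first is at $v$ with deadline $T_\ell+2$. The token of the second is at the leaf with deadline $T_\ell+9$.
- The token of the $i$-th incoming wire of $v$, for $i=1,2$, is at $v$ with deadline $T_\ell+18-2i$.

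We claim that every input and gate fires once per cycle, and that from cycle 3 on its offset is constant. This offset is 0 if its value is true, and is $-2$ or $-4$ if its value is false.

Assume this for the predecessors of $v$. Since $T_\ell=T_{\ell-1}+4\cdot18-1$, in the cycles of $v$ a true predecessor fires at offset 1 and a false one at offset $-1$ or $-3$. The gate $v$ first fires at offset 2 of cycle 0, and sends the tokens of its incoming wires to its predecessors.

Consider wire $i$, coming from $u$, at the start of a cycle $j\ge1$. Call it *slack* if its token is at $u$ with deadline at offset $9-2i$. Call it *tight* if its token is at $v$ with deadline at offset $-2i$. In cycle 1 all incoming wires are slack. From this cycle on, the second clock requires $v$ to fire by offset 0. So $v$ fires at the smallest of 0 and the numbers $-2i$ for tight wires, and this firing serves both clocks.

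A slack wire stays slack if $u$ fires before $v$, because its token crosses twice. It becomes tight if $v$ fires before $u$, because its token crosses once. A tight wire stays tight as long as $v$ precedes $u$. The offset of $v$ is therefore nonincreasing, and tight wires remain tight. In all cases $u$ fires before offset $9-2i\ge5$ and returns the token, so a wire never falls due at $u$ and never disturbs the earlier layers.

If all predecessors are false, no wire becomes tight and $v$ stays at offset 0. If some predecessor is true, its wire becomes tight during cycle 1 and $v$ moves to offset $-2$ or $-4$. With at most two wires, the offset is constant from cycle 3 on. This proves the claim.

To read the result we add an isolated edge. Its token sits at a vertex $q$, on the side opposite to layer $D$, with deadline $T=T_D+53$. Before $q$ first fires, the output gate fires three times if it is true and four times if it is false.

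The position is regular. Indeed, deadlines are even on one side of the graph and odd on the other, and the tokens that can fall due at a gate have the distinct offsets $2,0,-2,-4$.

We apply Theorem 3.1 with $B=O(E^4)$ and $N=B^{22}$, which is polynomial in the size of the circuit. Multiply $f_S$ by $NB^{T+1}$ and replace each sample by a Gaussian integer within distance 2. The new samples have $O((T+1)\log N)$ bits, which is less than $N$. By statement 3, every pursuit of this signal plays the game up to time $T$, and this takes at most $(T+3)E\sqrt{2N}/B\le N$ iterations. The value of the circuit is found by counting how often a vector in the comb of the output gate is selected before the first vector of $C_q$.

This count is an NC computation. So is the evaluation of (5) to the required precision, since $\omega$ is obtained from $O(\log N)$ square roots and its powers by repeated squaring.

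□

## 5 Decay Rates

### 5.1 Counter Machines

A *counter machine* has finitely many states and finitely many registers holding nonnegative integers. At each step it changes state and changes each register by $-1$, 0 or 1, as a function of the current state and of which registers are zero. We declare some states to be *marked*, and set $b_p=1$ if the state after step $p$ is marked and $b_p=0$ otherwise. The next theorem shows that the error curve of a pursuit records this sequence.

**Theorem 5.1** *Fix either dictionary, an admissible $\alpha$, and a counter machine. For every sufficiently large power of two $N$ there are positive integers $A,A',W$ with the following property. From any initial configuration of the machine one can compute a signal $f\in\mathbf Q(\omega)^N$ such that every pursuit of $f$ satisfies*

$$\log_2\|R^{n_p}f\|=-Wp+O(1),\qquad n_p=Ap+A'(b_1+\dots+b_p), \tag{8}$$

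*as $p\to\infty$. Hence $d_\infty(f)$ exists if and only if $\beta=\lim\frac1p(b_1+\dots+b_p)$ exists, and in that case*

$$d_\infty(f)=\frac{W\log2}{A+A'\beta}. \tag{9}$$

**Corollary 5.1** *Fix either dictionary and an admissible $\alpha$. For every sufficiently large power of two $N$, the following statements hold for all choice functions.*

1. *There are numbers $0<d_1<d_0$ and a computable sequence of signals $f_j\in\mathbf Q(\omega)^N$ such that $d_\infty(f_j)\in\{d_0,d_1\}$ for all $j$, but no algorithm decides which value is taken.*
2. *Some signal in $\mathbf Q(\omega)^N$ has a decay rate that is not a computable real number.*
3. *For some signal in $\mathbf Q(\omega)^N$ the limit (1) does not exist.*

Proof: There is a counter machine for which it is undecidable whether a given initial configuration reaches the halting state [11]. We make that state absorbing and mark only it. Then $\beta=1$ or $\beta=0$ according as the machine halts or not, which gives statement 1.

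For statement 2, take a computable sequence of rationals $\beta_s\in(0,1)$ with a noncomputable limit [13]. We run two machines in parallel. The first repeats cycles of $\lfloor s\beta_s\rfloor+O(1)$ marked steps and $s-\lfloor s\beta_s\rfloor+O(1)$ unmarked steps, by moving these two numbers back and forth between registers. The second prepares the numbers for $s+1$ in another bank of registers, and the banks are exchanged at the first end of a cycle at which they are ready. Each $s$ is used at least once, so the length of the current cycle is negligible compared with the elapsed time. Thus $\beta=\lim\beta_s$.

For statement 3, alternate marked and unmarked phases in which one register is emptied into another and doubled. The phases grow geometrically, so $\beta$ does not exist.

□

We prove Theorem 5.1 in two stages. We first remove all branching from the machine, and then execute the resulting program with a token game.

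### 5.2 Loop Programs

A *loop program* is a finite list of instructions that is repeated forever. One repetition is a *pass*. The instructions act on registers $z_i\ge0$ and are of four kinds:

- inc$(i)$ increases $z_i$ by 1;
- dec$(i)$ replaces $z_i$ by $\max(z_i-1,0)$;
- add$(i,j)$, with $j\ne i$, increases $z_j$ by 1 if $z_i=0$;
- test$(i)$ changes nothing.

The last three instructions *query* $z_i$, and the query *succeeds* if $z_i=0$.

**Lemma 5.1** *Every counter machine is simulated by a loop program, one step per pass, so that the number of successful queries in pass $p$ is a constant minus $b_p$.*

Proof: We read a nonzero register as true. If $z_j=0$, the instructions add$(i,j)$, add$(i',j)$ write the NAND of $z_i$ and $z_{i'}$ into $z_j$, and two instructions dec$(j)$ clear it again. Any Boolean functions of the registers can thus be placed in scratch registers. Given such a register $z_j$, the instruction add$(j,i)$ is a conditional increment of $z_i$, and add$(j,i)$ followed by dec$(i)$ is a conditional decrement. Storing the state in registers with values 0 and 1, we obtain a pass that performs one step of the machine.

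We now insert add$(i,k)$, test$(k)$, dec$(k)$ before each query of a register $z_i$ in this pass, where $z_k$ is a new register that starts at zero. The insertion returns $z_k$ to zero, and exactly two of the four queries succeed whatever the value of $z_i$. Finally we append a test of a state register that is nonzero exactly in the marked states.

□

### 5.3 A Token Game for Loop Programs

Each register will be stored as the time remaining before a deadline. A token normally crosses its edge twice per round, but it crosses only once when its two endpoints exchange their order of firing. We change the registers by scheduling such exchanges, and a register that is zero disrupts the schedule.

**Lemma 5.2** *For every loop program there are a token game, a vertex $y$ and an integer $T_0$ with the following property. From any initial register values one can compute a regular position such that, for every $p\ge1$, in the time interval $((p-1)T_0,pT_0)$:*

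- *each vertex other than $y$ fires a fixed positive number of times;*
- *$y$ fires a fixed number of times minus the number of successful queries in pass $p$.*

*The fixed numbers depend only on the program.*

Proof: By adding increments of an unused register, we may assume that there are at least three instructions. Let $K$ be eight times their number. Set $J=K/2+1$, which is odd, and $\sigma=1/(2J)\le1/26$. We use rational times and clear denominators at the end. *Round* $n\ge0$ begins at time $3n$, and its *window* is the interval $(3n,3n+\sigma)$. Each instruction occupies eight consecutive rounds, which we number locally from 1 to 8.

*The graph.* A hub $h$ is joined to a vertex $v_i$ for each register, and to the vertex $y$. The delays are

$$w(h)=1+9\sigma,\qquad w(v_i)=3-9\sigma,\qquad w(y)=2-9\sigma.$$

Each of these vertices has a *main clock* of period 3. In addition, $v_i$ has an *alarm* for each round $\nu$ modulo $K$ prescribed by the table below. An alarm is a clock whose leaf has delay $3-3\sigma$. The graph is a tree, so it is bipartite.

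We give the $E$ edges distinct offsets $\tau_e\in(0,\sigma)$ that are multiples of $\sigma/(E+1)$, in the following increasing order:

1. the edges $hv_i$;
2. the alarms and the main clock of $y$;
3. the main clock of $h$;
4. the main clocks of the $v_i$ and the edge $hy$.

A main clock $e$ has deadlines $3n+\tau_e$. An alarm $e$ for round $\nu$ has deadlines $3\nu+\tau_e+(6-12\sigma)j$, with $j\in\mathbf Z$. To start a clock, let $d$ be its first positive deadline and $w'$ the delay of its leaf. We put the token at the leaf with deadline $d-w'$ if this is positive, and at the other endpoint with deadline $d$ if not. The tokens of $hv_i$ and $hy$ start at $h$, with deadlines $4z_i+4+\tau_{hv_i}$ and $\tau_{hy}$.

All deadlines of the token of $e$ lie in $\tau_e+\sigma\mathbf Z$. No two tokens ever share a deadline, so the position is regular.

We show by induction on the rounds that $h$ and each $v_i$ fire exactly once in every window and at no other time.

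*The clocks.* The leaf of a main clock has a delay between $\sigma$ and $3-\sigma$. The clock thus forces a firing at time $3n+\tau_e$ unless one has occurred earlier in the same window.

The deadline of index $j$ of an alarm can be written as

$$3n+\tau_e+6\sigma k,\qquad 0\le k<J,\quad k\equiv-2j \bmod J.$$

If $k\ge1$, then $6\sigma\le6\sigma k\le3-6\sigma$. The preceding interval of length $3-3\sigma$ contains the whole window of round $n$, so this deadline has no effect. The case $k=0$ occurs when $J$ divides $j$. Since $J(6-12\sigma)=3K$, it corresponds exactly to the rounds $n\equiv\nu \bmod K$. The preceding interval then misses the previous window, and the alarm makes $v_i$ fire.

Consequently $v_i$ fires before $h$ in the rounds with an alarm, and after $h$ in the others. The one exception is a round in which the token of some edge $hv_j$ falls due at $h$. The hub then fires *early*, before all the $v_i$.

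*The registers.* At the start of round $n$, define an integer $c_i$ by writing the deadline of the token of $hv_i$ as

$$3n+c_i+\tau_{hv_i}\ \text{ if it is at } h,\qquad 3n+c_i+\tau_{hv_i}-w(v_i)\ \text{ if it is at } v_i.$$

We have $w(h)+w(v_i)=4$, and a round lasts 3. If the token starts the round at $h$, then $c_i$ increases by 1. The token ends the round at $h$ if the hub fires first, and at $v_i$ otherwise. Alarms will never occupy consecutive rounds, so in the latter case the hub fires first in the next round and does not find the token. In that round $c_i$ decreases by 3 and the token returns to $h$.

The table gives the alarms of $v_i$ during an instruction, which depend only on the role of $z_i$ in it. It also gives the resulting values of $c_i-4z_i$, where $z_i$ is the value before the instruction. An alarm in parentheses is overtaken by an early firing of the hub.

| Role of $z_i$ | Alarms | $c_i-4z_i$ at the start of rounds 1 to 8 | Afterwards |
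|---|---|---|---|
| not involved | 3, 7 | 4, 5, 6, 7, 4, 5, 6, 7 | 4 |
| inc | 3 | 4, 5, 6, 7, 4, 5, 6, 7 | 8 |
| queried by test or add | 1, 3 | 4, 5, 2, 3, 0, 1, 2, 3 | 4 |
| dec, with $z_i\ge1$ | 1, 3, 5 | 4, 5, 2, 3, 0, 1, −2, −1 | 0 |
| dec, with $z_i=0$ | 1, 3, (5) | 4, 5, 2, 3, 0, 1, 2, 3 | 4 |
| target of add, query fails | 5, 7 | 4, 5, 6, 7, 8, 9, 6, 7 | 4 |
| target of add, query succeeds | (5), 7 | 4, 5, 6, 7, 8, 9, 10, 11 | 8 |

We always have $c_i\ge0$. Equality holds precisely in round 5 of a successful query of $z_i$, and the token is then at $h$. These are therefore the only occasions on which the token falls due at the hub.

The token never falls due at $v_i$. When the hub sends it in round $n$, its new deadline exceeds $3n+c_i+1+9\sigma$, which is beyond the current window. If $v_i$ has already fired in that round, the table shows that $c_i\ge2$, and the deadline is beyond the next window as well.

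This completes the induction. The last column shows that after each instruction the token is at $h$ with $c_i=4z_i'+4$, where $z_i'$ is the correct new value of the register.

*The vertex $y$.* The token of $hy$ starts round $n$ at $h$ with deadline $3n+\tau_{hy}$, and the hub fires before that time. The main clock of $y$ makes $y$ fire after an early firing of the hub but before a normal one. If the hub is early, this firing of $y$ returns the token. Otherwise the token waits at $y$ and forces a second firing at time $3n+\tau_{hy}+1+9\sigma$.

Since $19\sigma<1$, this second firing precedes the return of the token of the main clock of $y$, which occurs after $3n+2-9\sigma$. It therefore does not affect the next round. In both cases the token of $hy$ is back at $h$ with deadline $3(n+1)+\tau_{hy}$. So in one pass $y$ fires $2K$ times, less the number of successful queries.

In one pass the leaves of the alarms fire $J$ times, and the remaining vertices other than $y$ fire $K$ times. Multiplying all times by $(E+1)/\sigma$ makes them integers and gives $T_0=3K(E+1)/\sigma$.

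□

Proof of Theorem 5.1: We apply Lemma 5.1, Lemma 5.2 and Theorem 3.1 in turn. The graph and its delays depend only on the machine, and hence so does the lower bound on $N$ once $\alpha$ and the type of dictionary are fixed.

A firing of $u$ takes $m_u$ iterations. Pass $p$ therefore takes $A+A'b_p$ iterations, where $A'=m_y$ and $A>0$ does not depend on the configuration. After $p$ passes, the next move occurs between the times $pT_0$ and $(p+1)T_0$. Statement 2 of Theorem 3.1 then gives (8) with $W=T_0\log_2B$. The norms of the residuals are nonincreasing and the gaps $n_{p+1}-n_p$ are bounded, so the limit (1) can be evaluated along the sequence $n_p$. This yields (9).

□

## 6 Computation at the Level of Dictionary Noise

For the Dirac-Fourier dictionary, the correlation

$$\lambda(f)=\max_{g\in\mathcal D}\frac{|\langle f,g\rangle|}{\|f\|}$$

is at least $N^{-1/2}$. When $\alpha=1$ we have $\|R^{n+1}f\|^2=(1-\lambda^2(R^nf))\|R^nf\|^2$, so every decay rate is at least $1/(2N)$ [10] [5]. The model of [5] predicts a rate within a constant factor of this bound.

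The rates (9) are much larger, of order $N^{-1/2}$. One might therefore suspect that computation is confined to coherent residuals. We now show that it also occurs within a constant factor of the slowest possible decay.

**Theorem 6.1** *Consider the Dirac-Fourier dictionary with $\alpha=1$. Let $f_0\in\mathbf C^{N_0}$ be a signal constructed in Theorem 5.1, and let $N=N_0L^2$ for any positive integer $L$. One can compute $f\in\mathbf Q(e^{2\pi i/N})^N$ such that, for every choice function, $d_\infty(f)$ exists exactly when $d_\infty(f_0)$ does, and then*

$$N\,d_\infty(f)=N_0\,d_\infty(f_0). \tag{10}$$

*Moreover, for a constant $C$ depending only on the machine and on $N_0$,*

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\lambda(R^kf)\le\frac{C}{\sqrt N}. \tag{11}$$

Two values of $N_0$ suffice to reach all large powers of two. The three statements of Corollary 5.1 thus hold with decay of order $1/N$. In particular the quantity $Nd_\infty$, which the stochastic model places at 2, takes a noncomputable value that stays constant along an infinite sequence of dimensions.

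Proof: Define $I_0:\mathbf C^{N_0}\to\mathbf C^N$ on the Diracs by the first formula below. The second formula follows by summing a geometric series.

$$I_0\delta_x=\sum_{x'\equiv Lx \bmod LN_0}\delta_{x'},\qquad I_0\chi_\xi=\sum_{\xi'\equiv L\xi \bmod LN_0}\chi_{\xi'}.$$

For $0\le j<L$, let $I_j$ be $I_0$ followed by a translation by $j$ and a modulation by $j$. It maps each vector $g$ of the small dictionary to a combination, with coefficients of modulus 1, of $L$ vectors of the same kind. We call these $L$ vectors the *fiber* $(j,g)$.

The fibers partition the large dictionary. The range of $I_j$ is supported on indices congruent to $j$ modulo $L$, both in time and in frequency. Hence the inner product of $\sum_jI_jr_j$ with a vector in the fiber $(j,g)$ has modulus $|\langle r_j,g\rangle|$. Selecting this whole fiber replaces $r_j$ by $r_j-\langle r_j,g\rangle g$ and leaves the other components unchanged.

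For a position $S$ of the game, set

$$\tilde f_S=\sum_{j=0}^{L-1}\left(1+\frac jL\right)I_jf_S.$$

We keep the notation $F,\rho,\eta$ of the proof of Theorem 3.1, where now $\kappa=0$ and $\eta\le1/20$. We claim that a pursuit of $\tilde f_S$ begins by selecting each of the $L^2|F|$ vectors in the fibers over $F$ once.

Suppose that it has selected some but not all of them, and nothing else. These vectors are orthonormal, so the inner products of those that remain are unchanged and have modulus at least $(1-\eta)\rho$. Since $\alpha=1$, the selections have been made in order of decreasing modulus. All partly selected fibers therefore have the same modulus. The factors $1+j/L$ are distinct, so for each $g\in F$ at most one fiber $(j,g)$ is partly selected.

Consider a vector outside the fibers over $F$. After the completed fibers are removed, its inner product is at most $8\eta\rho$ by (7). The partly selected fibers contain at most $L|F|$ vectors. They change this inner product by at most

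$$\frac{L|F|\cdot2(1+\eta)\rho}{\sqrt N}=2(1+\eta)\rho\,\frac{|F|}{\sqrt{N_0}}\le\frac{3E\rho}{B}\le\eta\rho .$$

Since $9\eta<1-\eta$, the next selection is again an unselected vector over $F$. This proves the claim, and the residual after the move is $\tilde f_{S'}$.

We take $f=\tilde f_S$, where $f_0=f_S$. Every move takes $L^2$ times as many iterations as before, and the ratio $\|\tilde f_S\|/\|f_S\|$ does not depend on $S$. This proves the assertion about existence and (10). Finally,

$$\sum_{k<n}\lambda^2(R^kf)\le2\log\frac{\|f\|}{\|R^nf\|}.$$

By (8), the right side is at most $2nW\log2/(AL^2)+O(1)$. The Cauchy-Schwarz inequality gives (11) with $C^2=2N_0W\log 2/A$.

□

## 7 Conclusion

On sums of modulated combs, the Dirac-Fourier and Gabor pursuits play a token game that is rich enough to evaluate circuits and to run counter machines. For admissible optimality factors, computing a greedy expansion of a high-precision signal is P-hard. In every sufficiently large dimension that is a power of two, the decay rate of an exactly specified signal is uncomputable. No choice function avoids these conclusions. For the Dirac-Fourier dictionary with optimality factor 1, the uncomputability persists at rates of order $1/N$.

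The dimensions required by our construction are very large, and its use of subgroups says nothing about prime $N$. An arbitrarily small perturbation may end the simulation, although statement 3 of Theorem 3.1 shows that it lasts for a number of steps proportional to the number of correct bits. Our results are therefore compatible with a statistical description of typical residuals, which remains to be proved or disproved. They show that no such description can be extended to a method that computes the decay rate of every signal.

## References

[1] R. Anderson and E. W. Mayr, "Parallelism and greedy algorithms," *Advances in Computing Research*, Vol. 4, 17-38, 1987.

[2] V. C. Barbosa and E. Gafni, "Concurrency in heavily loaded neighborhood-constrained systems," *ACM Trans. on Programming Languages and Systems*, Vol. 11, No. 4, 562-584, 1989.

[3] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *Journal of Computer and System Sciences*, Vol. 62, 442-462, 2001.

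[4] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," *Proceedings of the Conference on Learning Theory*, 2019.

[5] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constructive Approximation*, Vol. 13, 57-98, 1997.

[6] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, Vol. 49, No. 3, 906-931, 1989.

[7] D. Gamarnik, "On the undecidability of computing stationary distributions and large deviation rates for constrained random walks," *Mathematics of Operations Research*, Vol. 32, No. 2, 257-265, 2007.

[8] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.

[9] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Info. Theory*, Vol. 52, No. 1, 255-261, 2006.

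[10] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. on Signal Processing*, Vol. 41, No. 12, 3397-3415, 1993.

[11] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[12] C. Moore, "Unpredictability and undecidability in dynamical systems," *Physical Review Letters*, Vol. 64, 2354-2357, 1990.

[13] E. Specker, "Nicht konstruktiv beweisbare Sätze der Analysis," *Journal of Symbolic Logic*, Vol. 14, 145-158, 1949.

[14] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Info. Theory*, Vol. 50, No. 10, 2231-2242, 2004.

[15] S. A. Vavasis, "Gaussian elimination with pivoting is P-complete," *SIAM Journal on Discrete Mathematics*, Vol. 2, No. 3, 413-423, 1989.

[16] "The Waterfall Model," Esolang wiki, esolangs.org.
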